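# Guarded Moment Relaxations for Scheduling in Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas, Paschalidis and Tsitsiklis (1994) introduced a hierarchy of lower bounds on the optimal average cost of a multi-class queueing network, based on polynomial potential functions of increasing degree. We show that this hierarchy does not converge to the optimum. In every open network, no order improves on the best quadratic potential, and for $N$ queues in tandem every order is off by a factor of at least $N-o(1)$ in heavy traffic. We then show that one additional linear inequality, an exponential Lyapunov bound of the kind satisfied by back-pressure guarded policies, restores convergence. The resulting semidefinite program of order $n$ can be rounded to a policy whose cost is within $\tilde O(n^{-1/2})$ of the lower bound. When all servers have spare capacity of order $\delta$, the order needed for a given relative error is polylogarithmic in $1/\delta$.

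## 1 Introduction

The optimal cost of a multi-class queueing network is defined by a Markov decision process with infinitely many states, so scheduling policies are usually judged against lower bounds. Bertsimas, Paschalidis and Tsitsiklis (1994) and Kumar and Kumar (1994) obtained such bounds from the fact that a quadratic function has zero mean drift in steady state. The first paper also proposed higher-order bounds, which combine polynomials of any degree with semidefinite constraints on moments; see also Bertsimas (1995). As far as we know, two questions about this hierarchy have remained open. Does it converge to the optimal cost? Can its solutions be turned into near-optimal policies?

Convergence theory for moment hierarchies in optimal control uses compact state spaces (Lasserre et al., 2008; Korda et al., 2017). Work on networks has instead added non-polynomial potentials (Morrison and Kumar, 1999; Veatch, 2015), which is natural because relative value functions grow quadratically (Meyn, 1997). Truncating the state space gives near-optimal policies (Liu et al., 2022), but requires order $\delta^{-N}$ states when the smallest spare capacity is $\delta$. Brownian approximations (Budhiraja and Ghosh, 2012; Ata et al., 2026) address the limit $\delta\to0$, not certified bounds at a given load.

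This paper answers both questions, starting from an idea of Wang, Zhang and Ying (2026). They showed that all policies that switch to back-pressure above a threshold share one exponential Lyapunov bound, and used it to prove that the average cost is smooth in the policy parameters. We show that such a bound is what the hierarchy lacks. Without it, the hierarchy never passes the quadratic bound. With it, the hierarchy converges at an explicit rate, and its solutions round to guarded policies.

Throughout, $|q|=\sum_iq_i$, $e_i$ is the $i$-th unit vector, and $e_0=0$.

## 2 Problem Formulation

### 2.1 Multi-Class Queueing Networks

There are $N$ classes, partitioned into sets $\mathcal N_1,\dots,\mathcal N_M$, one per server. Class $i$ has Poisson arrivals of rate $\lambda_i\ge0$ and exponential services of rate $\mu_i$. After service, a job joins class $j$ with probability $P_{ij}$ and leaves with probability $P_{i0}$. Every job eventually leaves.

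An action is a vector $u\in[0,1]^N$ with $\sum_{i\in\mathcal N_m}u_i\le1$ for all $m$. It is feasible at $q\in\mathbb Z_+^N$ if $u_i=0$ whenever $q_i=0$. Preemption and idling are allowed, and fractional actions can be implemented by randomizing in the uniformized chain. The generator is $A^u=A_0+\sum_iu_iA_i$, where
$$A_0p(q)=\sum_{j=1}^N\lambda_j[p(q+e_j)-p(q)],\qquad A_ip(q)=\mu_i\sum_{j=0}^NP_{ij}[p(q-e_i+e_j)-p(q)].$$

The holding cost is $c(q)=\sum_ic_iq_i$ with $c_i\in(0,1]$. For a non-anticipating policy started from the empty state, let
$$J(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Tc(q(t))\,dt,\qquad J^*=\inf_\pi J(\pi).$$

### 2.2 Stability Region

Let $\tilde\lambda=(I-P^\top)^{-1}\lambda$ and $\rho_i=\tilde\lambda_i/\mu_i$. The slack of server $m$ is $\delta_m=1-\sum_{i\in\mathcal N_m}\rho_i$.

**Assumption 1.** All $\tilde\lambda_i$ and all $\delta_m$ are positive.

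Let $\omega_{mi}$ be the expected remaining service time that a class $i$ job needs from server $m$, and let $W_m(q)=\sum_i\omega_{mi}q_i$. Define
$$\delta=\min_m\delta_m,\qquad \bar\delta=\max_i\min\{\delta_m:\omega_{mi}>0\}\le\max_m\delta_m.$$
Constants $C,C_0,C_1,\dots\ge1$ depend only on $N$, the partition, $\mu$, $P$, $c$ and a lower bound on the nonzero $\lambda_i$. In particular, they do not depend on the slacks. The value of $C$ may change between lines.

### 2.3 Moment Relaxations

The relaxation of order $n$ has as variables linear functionals $L,L_1,\dots,L_N$ on polynomials of degree at most $2n$. They stand for the stationary means $\mathbb E[p(q)]$ and $\mathbb E[u_ip(q)]$.

Call a functional *positive at $a$* if it is nonnegative on every polynomial $p(q)^2\prod_{j\in S}(q_j-a_j)$ of degree at most $2n$, for every $S\subseteq\{1,\dots,N\}$. This is a finite set of semidefinite constraints. Let $z_n$ be the infimum of $L(c)$ subject to:

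* **(R1)** $L(1)=1$.
* **(R2)** $L(A_0p)+\sum_iL_i(A_ip)=0$ whenever $\deg p\le2n+1$.
* **(R3)** Each $L_i$ is positive at $e_i$, and each $L-\sum_{i\in\mathcal N_m}L_i$ is positive at $0$.

Up to indexing and the choice of positivity constraints, this is the hierarchy of Bertsimas et al. (1994). The best bound obtainable from a quadratic potential is
$$Z=\sup_{\deg h\le2}\ \inf_{(q,u)\text{ feasible}}\,[c(q)+A^uh(q)].$$

## 3 Guarded Relaxations for Queueing Network Controls

For $0<\kappa\le\delta$ and $B\ge1$, we add the *guard inequality*
$$L\Big(\sum_{k=0}^{2n}\frac{(\kappa|q|)^k}{k!}\Big)\le B.\tag{G}$$
Let $g_n$ be the minimum of $L(c)$ under (R1)–(R3) and (G). These constraints bound every variable, so the minimum is attained when they are feasible.

The rounding uses the parameters
$$\Lambda=\Big\lceil(2N+8)\log\frac{nB}{\kappa}\Big\rceil,\qquad \varepsilon=e^{-\Lambda},\qquad Y=\lceil6\Lambda/\kappa\rceil,\qquad \mathcal B=\{0,\dots,Y-1\}^N.$$
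It also uses polynomials $\mathbf K_y(q)=\prod_jK_{y_j}(q_j)$, given explicitly in Lemma 3. For $0<\theta\le\delta$, the *static policy* $\pi_\theta$ takes $u_i=\rho_i\mathbf 1\{q_i>0\}/(1-\theta)$.

**Algorithm 1** (rounding to a guarded policy).

1. Take a feasible point of (R1)–(R3) and (G).
2. For $y\in\mathcal B$, set $\nu(y)=L(\mathbf K_y)$ and $\nu_i(y)=L_i(\mathbf K_y)\mathbf 1\{y_i>0\}$. Set both to zero outside $\mathcal B$.
3. Starting from the empty state, repeat the following cycle.
   * Draw $y$ with probability proportional to $\nu(y)$, and run $\pi_{1/Y}$ until the state is $y$.
   * Use $u_i(q)=\nu_i(q)/\nu(q)$ until $\nu(q)=0$ or an exponential timer of rate $\sqrt\varepsilon$ rings.
   * Run $\pi_{1/Y}$ until the network is empty.

Two remarks are in order.

1. **Size:** the program has $(N+1)\binom{2n+N}{N}$ variables. The values $\nu(y)$ and $\nu_i(y)$ are linear in these variables and need not be tabulated.
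2. **Guard:** we use a static policy in place of back-pressure because its product form gives hitting times polynomial in $Y$.

## 4 Main Results and Proof Roadmaps

### 4.1 Main Results

Assumption 1 is in force throughout. Call a probability measure on feasible pairs $(q,u)$ *balanced* if all its moments are finite and $A^up(q)$ has mean zero for every polynomial $p$.

**Theorem 1.** The infimum of the mean cost over balanced measures equals $Z$. In particular, $z_n\le Z$ for every $n$.

The theorem concerns actual measures on the lattice. It therefore also applies if (R3) is replaced by any other constraints valid for all such measures. The next result shows how much is lost.

**Theorem 2.** For $N$ servers in tandem, with arrival rate $\rho<1$ and $\mu_i=c_i=1$,
$$Z\le\frac{\rho}{1-\rho}+2N-1,\qquad J^*=\frac{N\rho}{1-\rho}.$$

For example, if $N=10$ and $\rho=0.999$, then $J^*=9990$, while $z_n\le1018$ at every order. We now turn to the guarded relaxation, and first show that (G) is a valid constraint.

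**Theorem 3.** There is a constant $C_1$ with the following property. For $\kappa=\delta^{3/2}/(C_1\bar\delta^{1/2})$ and $B=C_1$, some stationary policy has a stationary distribution with $\mathbb E\,c(q)\le J^*$ and $\mathbb E\,e^{\kappa|q|}\le B$. Hence $g_n\le J^*$ for every $n$. Moreover, $J^*\ge1/(C\delta)$.

**Theorem 4.** Let $0<\kappa\le\delta$, $B\ge1$ and $n\ge C\Lambda^3$. For every feasible point, the policy $\pi$ of Algorithm 1 satisfies
$$J(\pi)\le L(c)+\frac{C\Lambda^{3/2}}{\kappa\sqrt n}.$$

Applying Theorem 4 to a minimizer, with the parameters of Theorem 3, gives the following.

**Corollary 1.** For $n\ge C\log^3(2n/\delta)$,
$$g_n\le J^*\le J(\pi)\le g_n+C\sqrt{\bar\delta/\delta}\ \frac{\log^{3/2}(2n/\delta)}{\sqrt n}\,J^*.$$

Thus $g_n\to J^*$ in every network. Relative error $\eta\in(0,1)$ is reached at order $O\big((\bar\delta/\delta)\,\eta^{-2}\log^3(2/(\eta\delta))\big)$. For fixed $N$ and bounded $\bar\delta/\delta$, as in the tandem example, the program has size polynomial in $1/\eta$ and $\log(1/\delta)$.

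### 4.2 Proof Roadmaps

#### 4.2.1 Proof Roadmap of Theorems 1 and 2

Far from the origin, the controller can produce a drift in any direction. Mass of order $t^{-n}$ at distance $t$ can therefore repair the balance equations of degree $n+1$. This costs $O(t^{1-n})$, which vanishes as $t\to\infty$ when $n\ge2$. For the tandem line, the quadratic bound telescopes.

#### 4.2.2 Proof Roadmap of Theorem 3

An extra job can be served during the idle time of an optimal policy. This bounds the increments of the relative value function $h$, and shows that $\sqrt{\delta h+C\delta^{-2}}$ is Lipschitz uniformly in the load. We then exponentiate it, as Hajek (1982) and Wang et al. (2026) do for other Lyapunov functions.

#### 4.2.3 Proof Roadmap of Theorem 4

Shifting a stationary measure into the orthant preserves the balance equations and adds little cost, a device related to Krylov's (2000) shaking method. We average over shifts with a polynomial kernel, which can be applied to $L$ directly. The kernel is a needle polynomial (Kroó and Swetits, 1992), of the type used for moment hierarchies by Slot and Laurent (2022). Inequality (G) controls its growth at infinity; a truncated exponential plays a related role in Lasserre (2006). The result is a nonnegative measure that is almost stationary, and the guard absorbs the remaining error.

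## 5 Conclusions

Polynomial potentials of higher degree give no improvement over quadratic ones for open networks. One exponential guard inequality turns them into a convergent hierarchy that also produces near-optimal policies.

The results have limits. The polylogarithmic dependence on the load is proved only for bounded $\bar\delta/\delta$. Theorem 1 does not cover relaxations restricted to non-idling policies. The constants are not optimized, and we report no numerical experiments.

## References

* B. Ata, J. Guang, J. M. Harrison, N. Si. Diffusion-based policies for dynamic control of stochastic processing networks. arXiv:2608.14289, 2026.
* D. Bertsimas. The achievable region method in the optimal control of queueing systems. *Queueing Systems*, 1995.
* D. Bertsimas, I. Paschalidis, J. Tsitsiklis. Optimization of multiclass queueing networks: polyhedral and nonlinear characterizations of achievable performance. *Ann. Appl. Probab.*, 1994.
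* A. Budhiraja, A. Ghosh. Controlled stochastic networks in heavy traffic: convergence of value functions. *Ann. Appl. Probab.*, 2012.
* B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.
* M. Korda, D. Henrion, C. Jones. Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. *Systems Control Lett.*, 2017.
* A. Kroó, J. Swetits. On density of interpolation points, a Kadec-type theorem, and Saff's principle of contamination in $L_p$-approximation. *Constr. Approx.*, 1992.
* N. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields*, 2000.
* S. Kumar, P. R. Kumar. Performance bounds for queueing networks and scheduling policies. *IEEE Trans. Automat. Control*, 1994.
* J. B. Lasserre. A sum of squares approximation of nonnegative polynomials. *SIAM J. Optim.*, 2006.
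* J. B. Lasserre, D. Henrion, C. Prieur, E. Trélat. Nonlinear optimal control via occupation measures and LMI-relaxations. *SIAM J. Control Optim.*, 2008.
* B. Liu, Q. Xie, E. Modiano. RL-QN: a reinforcement learning framework for optimal control of queueing systems. *ACM TOMPECS*, 2022.
* S. Meyn. The policy iteration algorithm for average reward Markov decision processes with general state space. *IEEE Trans. Automat. Control*, 1997.
* J. Morrison, P. R. Kumar. New linear program performance bounds for queueing networks. *J. Optim. Theory Appl.*, 1999.
* L. Slot, M. Laurent. Improved convergence analysis of Lasserre's measure-based upper bounds for polynomial minimization on compact sets. *Math. Program.*, 2022.
* M. Veatch. Approximate linear programming for networks: average cost bounds. *Comput. Oper. Res.*, 2015.
* D. Wang, Q. Zhang, L. Ying. Zeroth-order policy optimization for scheduling in queueing networks. arXiv:2611.01186, 2026.

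# Appendix

## A Preliminary Lemmas

Set $D=2\lfloor n/N\rfloor$ and $w(x)=\sum_{k=0}^D(\kappa x)^k/k!$.

**Lemma 1.** Let $F$ be $L$, $L_i$ or $L-\sum_{i\in\mathcal N_m}L_i$ at a feasible point. Let $f_j,g_j$ be univariate polynomials with $\sum_j\deg g_j\le2n$ and $|f_j|\le g_j$ on $[0,\infty)$. When $F=L_i$, the inequality for $j=i$ is needed only on $[1,\infty)$. Then
$$\Big|F\Big(\prod_jf_j(q_j)\Big)\Big|\le F\Big(\prod_jg_j(q_j)\Big).$$
Under (G), also $F(\prod_jw(q_j))\le B$.

*Proof.* By the Markov–Lukács theorem, a polynomial nonnegative on $[a,\infty)$ equals $\sigma_0+(x-a)\sigma_1$, where the $\sigma$'s are sums of squares and neither term has larger degree. So (R3) makes $F$ nonnegative on products of such polynomials. For $F=L$, this follows by adding the functionals of one server.

Write $f_j=a_j-b_j$ and $g_j=a_j+b_j$ with $a_j,b_j\ge0$, and expand both products. This gives the first claim.

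All monomials have nonnegative $L$-value, and the coefficients of $\prod_jw(q_j)$ are at most those of the polynomial in (G). Since $F\le L$ on this product, the second claim follows. ∎

**Lemma 2.** The policy $\pi_\theta$ has stationary law $\nu_\theta(q)=\prod_i\theta(1-\theta)^{q_i}$, under which $\mathbb E|q|\le N/\theta$. If $\theta=1/Y$ for an integer $Y\ge2$, and $\tau_y$ is the hitting time of $y$, then
$$H(x,y):=\mathbb E_x\int_0^{\tau_y}(1+|q(t)|)\,dt\le CY^{N+2}\qquad\text{for }x,y\in\{0,\dots,Y\}^N.$$

*Proof.* Under $\pi_\theta$ the system is a Jackson network in which every queue has load $1-\theta$. This gives the stationary law.

If a transition $z\to z'$ has rate $a$, the cycle formula for the stationary law gives $\nu_\theta(z)\,a\,H(z',z)\le1+NY$.

There is a path from $y$ to $x$ that removes the jobs of $y$ one at a time and then brings in those of $x$. It has at most $2N^2Y$ transitions, each of rate at least $1/C$. It stays in $\{|q|\le NY\}$, where $\nu_\theta\ge(4Y)^{-N}$. Apply the triangle inequality for $H$ backwards along this path. ∎

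**Lemma 3.** There is a constant $C_0$ such that the following holds for $s=C_0\Lambda^{3/2}/(\kappa\sqrt n)$ and $n\ge C\Lambda^3$. There are a random variable $\xi\in[0,s]$ and polynomials $K_y$, $y\in\mathbb Z$, of degree at most $D$, such that $K_y(x+1)=K_{y-1}(x)$ and
$$0\le K_y(x)-\mathbb P(\lfloor x+\xi\rfloor=y)\le\varepsilon w(x)\qquad(x\ge0,\ -1\le y\le Y).\tag{1}$$

*Proof.* We choose $C$ after $C_0$, so that $s\le1/\kappa$ and $D\ge\max\{9\Lambda,n/N\}$. Then $R:=2D/\kappa\ge2Y+3$. Put $\zeta_1=\sqrt{Y+1-s}$ and $\zeta_2=\sqrt{Y+1}$. With $T_\ell$ the Chebyshev polynomial, define
$$\psi(\zeta)=T_{D/2}\Big(1+\frac{(\zeta-\zeta_1)(\zeta_2-\zeta)}{2R}\Big),\qquad \tilde k(Y+1-\zeta^2)=\psi(\zeta)^2+\psi(-\zeta)^2.$$
The last expression is even in $\zeta$. So $\tilde k$ is a polynomial of degree at most $D$, nonnegative on $(-\infty,Y+1]$.

*Outside $[0,s]$.* Let $x\ge0$ and $z=Y+1-\zeta^2\in[-1-x,Y+1]\setminus[0,s]$. Then $\pm\zeta\notin[\zeta_1,\zeta_2]$, and
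$$\frac{(|\zeta|+\zeta_2)^2}{2R}\le\frac{2Y+3+x}{R}\le1+\frac xR.$$
Hence both Chebyshev arguments lie in $[-x/R,1]$. If $x\le R$, then $\psi(\pm\zeta)^2\le1$. If $x>R$, then $\psi(\pm\zeta)^2\le(2x/R)^D=(\kappa x/D)^D\le w(x)$. In both cases $\tilde k(z)\le2w(x)$.

*Inside $[0,s]$.* Let $g=\zeta_2-\zeta_1\ge s/(2\sqrt{Y+1})$. On the middle half of $[\zeta_1,\zeta_2]$, the Chebyshev argument is at least $1+3g^2/(32R)$. This range corresponds to an interval of length $s/2$ in $z$. We have $T_\ell(1+v)\ge\frac12(1+\sqrt{2v})^\ell$ and $g^2\le R$. Therefore
$$\int_0^s\tilde k\ge\frac s8\exp\Big(\frac{Dg}{C'\sqrt R}\Big)\ge\frac s8\exp\Big(\frac{C_0\Lambda}{8C'\sqrt N}\Big)$$
for an absolute constant $C'$, where we used $Y+1\le8\Lambda/\kappa$. Since $s\ge n^{-1/2}\ge e^{-\Lambda}$, a large $C_0$ makes this integral at least $2/\varepsilon$.

Let $k=\tilde k/\int_0^s\tilde k$, and let $\xi$ have density $k$ on $[0,s]$. Define $K_y(x)=\int_y^{y+1}k(t-x)\,dt$. The shift identity is immediate. The part of the integral with $t-x\in[0,s]$ is the probability in (1), and the rest lies in $[0,\varepsilon w(x)]$. ∎

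## B Proof of Theorem 1

**Drifts span all directions.** The mean drift under action $u$ is
$$v(u)=\lambda-(I-P^\top)\operatorname{diag}(\mu)u.$$
This affine map is invertible and vanishes at $u=(\rho_i)$, an interior point of the action polytope. So $0$ is interior to the convex hull of the drifts at the vertices.

Fix $n\ge1$. Let $\mathcal V_n$ be the space of polynomials of degree at most $n+1$, modulo constants. For $x\in\{1,\dots,n+1\}^N$, a vertex $u$ and an integer $t\ge1$, define
$$\varphi^t_{x,u}(p)=t\,A^u[p(\cdot/t)](tx).$$
The pair $(tx,u)$ is feasible. As $t\to\infty$, this functional converges to $p\mapsto v(u)\cdot\nabla p(x)$.

If all the limit functionals are nonnegative at $p$, then $\nabla p$ vanishes on the grid, so $p$ is constant. Their convex hull therefore contains $0$ in its interior. It follows that, for all large $t$, the convex hull of the $\varphi^t_{x,u}$ contains a fixed ball around $0$ in $\mathcal V_n^*$.

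**Degree two.** For $\phi\in\mathcal V_1^*$, let $F(\phi)$ be the infimum of the cost over finitely supported probability measures $\nu$ with $\int A^up\,d\nu=\phi(p)$ on $\mathcal V_1$. The function $F$ is convex and nonnegative. By the previous step it is finite near $0$, so it has a subgradient $-h\in\mathcal V_1$ there.

Testing the subgradient inequality on point masses gives $c(q)+A^uh(q)\ge F(0)$ for all feasible pairs. Hence $F(0)\le Z$. Given $\eta>0$, we can thus choose a finitely supported probability measure $\nu_2$, of cost at most $Z+\eta$, that satisfies the balance equations up to degree $2$.

**Higher degrees.** Suppose a finitely supported measure $\nu_n$ satisfies the balance equations up to degree $n\ge2$. On $\mathcal V_n$, the functional $\phi(p)=\int A^up\,d\nu_n$ depends only on the terms of degree $n+1$. So $\phi(p(\cdot/t))=t^{-n-1}\phi(p)$.

For large $t$, write $-\phi=\sum a_{x,u}\varphi^t_{x,u}$, with $a_{x,u}\ge0$ bounded uniformly in $t$. Form $\nu_{n+1}$ by adding mass $a_{x,u}t^{-n}$ at each $(tx,u)$. On $p(\cdot/t)$, the new atoms contribute $-t^{-n-1}\phi(p)$. Hence $\nu_{n+1}$ satisfies the equations up to degree $n+1$.

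The integral of $(1+|q|)^{n-1}$ over the new atoms is $O(1/t)$. Choose $t$ to make it at most $\eta2^{-n}$.

The increasing limit of the $\nu_n$ then has all moments finite, mass at least $1$, and cost at most $Z+2\eta$. By dominated convergence it satisfies every balance equation. Normalizing gives a balanced measure of cost at most $Z+2\eta$.

Conversely, the cost of a balanced measure equals $\int(c+A^uh)\,d\nu$ for every quadratic $h$, so it is at least $Z$. Finally, every balanced measure defines a feasible point of (R1)–(R3). ∎

## C Proof of Theorem 2

Drive all policies by the same Poisson clocks for arrivals and potential services. By induction over the events, the non-idling policy maximizes the cumulative departures from every server. It is therefore optimal, and Jackson's theorem gives $J^*$.

Now let $h$ be quadratic with Hessian $H$, and suppose $|q|+A^uh(q)\ge z$ for all feasible pairs. Set $e_{N+1}=0$, and extend $H$ by a zero row and column. Let $d_i=e_{i+1}-e_i$ and $S_{ij}=H_{ij}-H_{i+1,j}$. Then $v(u)=\sum_i(u_i-\rho)d_i$.

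Taking $q=\mathbf 1+te_j$ and letting $t\to\infty$ gives
$$\sum_i(u_i-\rho)S_{ij}\le1\qquad\text{for all }u\in[0,1]^N.$$
The choice $u=\mathbf 1$, $j=1$ yields $H_{11}\le1/(1-\rho)$. For $i<N$, the choice $u=\rho(\mathbf 1-e_i)$, $j=i+1$ yields $-\rho S_{i,i+1}\le1$.

At $q=\mathbf 1$ and $u=\rho\mathbf 1$ the drift vanishes. Also $d_i^\top Hd_i=H_{ii}-H_{i+1,i+1}-2S_{i,i+1}$. Therefore
$$z\le N+\frac\rho2\Big(H_{11}+\sum_{i=1}^Nd_i^\top Hd_i\Big)=N+\rho H_{11}-\rho\sum_{i<N}S_{i,i+1}\le\frac{\rho}{1-\rho}+2N-1.\qquad∎$$

## D Proof of Theorem 3

Let $V$ be the optimal value function at discount rate $\beta>0$. It is finite and satisfies $\beta V=c+\min_uA^uV$. Let $u(q)$ be a minimizer. Put $h=V-V(0)$ and $\Delta_j(q)=V(q+e_j)-V(q)$.

A system can ignore an extra job. It can also simulate a missing job by idling. Hence $0\le\Delta_j\le1/\beta$ and $h\ge0$. By Lemma 2, $\beta V(0)\le\beta\int V\,d\nu_\delta\le N/\delta$.

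With $I_m=1-\sum_{i\in\mathcal N_m}u_i$, the workloads satisfy
$$A^uW_m=I_m-\delta_m.\tag{2}$$

### D.1 Lower bound on the value function

Fix $q$ and $m$. Write $W=W_m(q)$ and $T=\min\{W/(2\delta_m),1/\beta\}$. By (2), $\mathbb E\,W_m(q(t))\ge W/2$ for $t\le T$. Dynamic programming and $V\ge V(0)$ give
$$h(q)\ge\int_0^Te^{-\beta t}\big[\mathbb E\,c(q(t))-\beta V(0)\big]dt$$
under the optimal policy. Since $c\ge W_m/C$, there is a constant $C_2$ such that
$$h(q)\ge WT/C\qquad\text{whenever }W\ge C_2/\delta.\tag{3}$$
As $W\ge2\delta T$, in all cases $T\le C\sqrt{h/\delta}+C/\delta^2$.

For a constant $\Gamma\ge1$ to be chosen, define
$$U=\sqrt{h/\delta+\Gamma^2/\delta^4},\qquad t_j=\frac{W_m+1/\mu_j}{\delta_m}\quad(j\in\mathcal N_m).$$
The bound on $T$ gives a constant $C_3$, independent of $\Gamma$ and $\beta$, with
$$2\min\{t_j,1/\beta\}\le C_3U.\tag{4}$$

### D.2 Increments of the value function

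Let $j\in\mathcal N_m$ and $u=u(q)$. The action $u+I_me_j$ is feasible at $q+e_j$. Using it there and subtracting the Bellman equation at $q$ gives
$$\beta\Delta_j\le1+(\mathcal L\Delta)_j,\qquad (\mathcal L\Delta)_j:=A^u\Delta_j+I_m\mu_j\Big(\sum_{k=1}^NP_{jk}\Delta_k-\Delta_j\Big).$$
Here $\mathcal L$ is a sub-Markov generator on pairs $(q,j)$, with bounded rates.

Let $r_j=1+\sum_{k\ge1}P_{jk}r_k$ be the expected number of remaining services of a class $j$ job. Define
$$G_j=\min\{2t_j+C_3(r_j-1)U,\ 1/\beta\}.$$
By (4), $G_j\le C_3r_jU$. We claim that $\beta G\ge1+\mathcal LG$.

Where $G_j=1/\beta$, the claim holds because $G$ is at its maximum. Elsewhere,
$$\sum_kP_{jk}G_k-G_j\le C_3(r_j-1)U-G_j=-2t_j\le-\frac{2}{\mu_j\delta_m}.$$
Concavity of the square root and $A^uh\le N/\delta+\beta h$ give
$$A^uU-\beta U\le\frac{N/\delta+\beta h}{2\delta U}-\beta U\le\frac{N}{2\Gamma}.$$
Combining these two bounds with (2), we obtain
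$$1+(\mathcal LG)_j-\beta G_j\le1+2\Big(\frac{I_m}{\delta_m}-1\Big)-\frac{2I_m}{\delta_m}+\frac{C_3r_jN}{2\Gamma}\le0$$
for $\Gamma=C_3N\max_jr_j$. This proves the claim.

The bounded function $E=\Delta-G$ satisfies $\beta E\le\mathcal LE$, so $E\le0$ by the maximum principle. Thus $\Delta_j\le CU$. For $\Phi=\delta U=\sqrt{\delta h+\Gamma^2/\delta^2}$, this gives
$$0\le\Phi(q+e_j)-\Phi(q)\le\frac{\Delta_j(q)}{2U(q)}\le C,\qquad \frac1\delta\le\Phi(q)\le C\Big(|q|+\frac1\delta\Big).\tag{5}$$

### D.3 Geometric drift

By (5), there is a sequence $\beta\to0$ along which $h$ converges pointwise and $\beta V(0)$ converges to some $J_0\le N/\delta$. The upper Abel mean is at most the upper Cesàro mean, so $J_0\le J^*$.

Keep the names $h$ and $\Phi$ for the limits, which satisfy (5). Each state has finitely many neighbors, so $J_0=c+\min_uA^uh$. Let $A$ be the generator of a minimizing stationary policy. By concavity,
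$$A\Phi\le\frac{\delta(J_0-c)}{2\Phi}.$$
If $c(q)\ge2N/\delta$, then (5) gives $A\Phi\le-\delta/C$. Otherwise, $\Phi\le C/\delta$ and $A\Phi\le C\delta$.

The jumps of $\Phi$ are bounded, so $Ae^{\theta\Phi}\le e^{\theta\Phi}(\theta A\Phi+C\theta^2)$ for $0<\theta\le1$. Taking $\theta=\delta/C_4$ with $C_4$ large yields
$$Ae^{\theta\Phi}\le-\frac{\delta^2}{C}e^{\theta\Phi}+C\delta^2.\tag{6}$$

In the limit, (3) reads $h\ge W_m^2/(C\delta_m)$ whenever $W_m\ge C_2/\delta$. Together with $\Phi\ge1/\delta$, this gives $\Phi\ge\sqrt{\delta/\delta_m}\,W_m/C$ everywhere. By the definition of $\bar\delta$, we have $|q|\le C\sum_{m:\delta_m\le\bar\delta}W_m$. Hence
$$\Phi(q)\ge\sqrt{\delta/\bar\delta}\ |q|/C.\tag{7}$$

By (6) and (7), the time-averaged laws of the chain are tight. Any limit point is stationary and has $\mathbb E\,e^{\theta\Phi}\le C$. By (7), it has $\mathbb E\,e^{\kappa|q|}\le B$ once $C_1$ is large.

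Under this law, every function of polynomial growth has zero mean drift. Applying this to $h$ gives $\mathbb E\,c=J_0\le J^*$. Applying it to polynomials gives (R2). Constraints (R1), (R3) and (G) also hold, so $g_n\le J^*$.

Finally, apply it to $W_m^2$, where $\delta_m=\delta$. By (2),
$$2\delta\,\mathbb E W_m\ge\sum_j\lambda_j\omega_{mj}^2\ge1/C.$$
Therefore $J^*\ge\mathbb E\,c\ge1/(C\delta)$. ∎

## E Proof of Theorem 4

Since $Y\le7n/\kappa$, the choice of $\Lambda$ gives
$$Y^{N+2}B\sqrt\varepsilon\le7^{N+2}/n^2.\tag{8}$$
For $x\ge Y/2$ we have $w(x)\ge(\kappa x/\Lambda)^\Lambda\ge1/\varepsilon$. Also $s\le Y/2$. So (1) implies, for $x\ge0$ and $-1\le y\le Y$,
$$0\le K_y\le2w,\qquad K_{-1},K_Y\le2\varepsilon w,\qquad K_0\le\varepsilon w\ \text{ if }x\ge1,\tag{9}$$
$$\Big|\sum_{y=0}^{Y-1}K_y-1\Big|\le Y\varepsilon w,\qquad \sum_{y=0}^{Y-1}yK_y\le x+s+Y^2\varepsilon w.\tag{10}$$

### E.1 Mass and cost

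By Lemma 1, $\nu_i\ge0$ and $\sum_{i\in\mathcal N_m}\nu_i\le\nu$. The actions of Algorithm 1 are therefore feasible.

Sums of $\mathbf K_y$ over $\mathcal B$ factor over the coordinates. Insert (10), expand the products, and apply Lemma 1, using $1\le w$ and $x+s\le2Yw$. This gives
$$|\nu(\mathcal B)-1|\le CY\varepsilon B,\qquad \sum_yy_i\nu(y)\le L(q_i)+s+CY^2\varepsilon B.$$
By (8), $\nu(\mathcal B)\ge1/2$. Since $c\le NY$ on $\mathcal B$, the normalized measure $\hat\nu=\nu/\nu(\mathcal B)$ satisfies
$$\hat\nu(c)\le L(c)+Ns+CY^2\varepsilon B.\tag{11}$$

### E.2 Approximate stationarity

Apply (R2) to $\mathbf K_y$ and use the shift identity of Lemma 3. We obtain
$$\sum_{j=1}^N\lambda_j\big[L(\mathbf K_{y-e_j})-L(\mathbf K_y)\big]+\sum_{i=1}^N\mu_i\sum_{j=0}^NP_{ij}\big[L_i(\mathbf K_{y+e_i-e_j})-L_i(\mathbf K_y)\big]=0.\tag{12}$$

Let $Q$ be the generator of the rule $u_i=\nu_i/\nu$, killed on leaving $\Sigma=\{\nu>0\}$. For $y\in\Sigma$, the quantity $(\nu Q)(y)$ is the left side of (12), with $L(\mathbf K_z)$ replaced by $\nu(z)$ and $L_i(\mathbf K_z)$ by $\nu_i(z)$.

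This replacement deletes two kinds of terms: those in which a coordinate of $z$ equals $-1$ or $Y$, and the terms $L_i(\mathbf K_z)$ with $z_i=0$. By (9) and Lemma 1, each deleted term is at most $2^N\varepsilon B$. Consequently,
$$\|\hat\nu Q\|_1\le CY^N\varepsilon B.$$

### E.3 Cost of the guarded policy

Let $\gamma=\sqrt\varepsilon$. The expected occupation measure of the middle stage of a cycle is $\sigma/\gamma$, where $\sigma=\gamma\hat\nu(\gamma I-Q)^{-1}$. We have
$$\sigma-\hat\nu=\hat\nu Q(\gamma I-Q)^{-1}.$$
The matrix $\gamma(\gamma I-Q)^{-1}$ is substochastic, so $\|\sigma-\hat\nu\|_1\le CY^NB\gamma$.

The middle stage ends in $\{0,\dots,Y\}^N$. By Lemma 2, the other two stages have expected length and cost at most $CY^{N+2}$. The cycles are independent and identically distributed, so the renewal–reward theorem gives
$$J(\pi)\le\frac{\sigma(c)+C\gamma Y^{N+2}}{\sigma(\Sigma)}\le\hat\nu(c)+CY^{N+2}B\gamma.$$
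The second inequality uses $c\le NY$ on $\Sigma$ and (8). Combining this with (11) and (8),
$$J(\pi)\le L(c)+Ns+\frac{C}{n^2}\le L(c)+\frac{C\Lambda^{3/2}}{\kappa\sqrt n}.\qquad∎$$
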